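# A second order Efron–Stein inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Maurer [18], [19] extended Bernstein's inequality from sums to functions of independent variables with bounded differences. The price is a term measuring the interaction between the arguments. His interaction functionals are of Hilbert–Schmidt type, and his conclusion is an upper bound on the tail. Behind this work is the question how far a function with weak interaction behaves like a sum. I show that it suffices to control the *operator norm* of the matrix of second differences, and that the tail is then normal from above and from below, with the true variance.

Let $f$ be a bounded function of independent variables with arbitrary laws, with variance $\sigma^2>0$. Let $K_q$ be the $L_q$-norm of this operator norm plus the $L_q$-norm of the largest term in the Hájek projection of $f$. Theorem 2 gives the Berry–Esseen bound $CK_8/\sigma$ and the Cramér-type estimate

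$$\Pr\{f-Ef>\sigma t\}=\bar\Phi(t)\exp\left(O\left((1+t)^3K_q/\sigma\right)\right),\qquad q=8+2t^2,$$

for $t\ge0$ with $(1+t)K_q\le c\sigma$. Here $\bar\Phi=1-\Phi$ is the standard normal tail, and the constants are absolute. There is no hypothesis on the gradient or on the ratio of the Efron–Stein bound to the variance.

Two consequences are a quantile coupling of Komlós–Major–Tusnády type and the rate $1/(N\sigma)$ for smooth linear statistics of $N\times N$ Wigner matrices with bounded entries and deterministic diagonal.

## 2 A bound on the length of a vector field

Let $(\Omega,\mu)=\prod_{k=1}^n(\Omega_k,\mu_k)$ be a product of probability spaces, and write $\mathcal A(\Omega)$ for its bounded measurable real functions. Throughout, $x,y,z$ are independent points of $\Omega$ with law $\mu$. The symbol $E$ integrates all of them, while $E_x,E_y,E_z$ integrate one. Absolute constants are denoted $c$ and $C$ and may change from line to line.

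As in [19], $S_y^kg(x)$ is the value of $g$ after $x_k$ has been replaced by $y_k$. Also $E_kg=E_yS_y^kg$, $\sigma_k^2(g)=E_k(g-E_kg)^2$ and

$$V^+(g)=\sum_kE_z\left(g-S_z^kg\right)_+^2 .$$

These operators act on the variable $x$. The Efron–Stein inequality bounds the variance of $g$ by $\sum_kE\sigma_k^2(g)=EV^+(g)$.

We write $|\cdot|_r$ for the $\ell_r$-norm on $\mathbb R^n$, $\|\cdot\|$ for operator and Hilbert space norms, and $\|\cdot\|_p$ for the $L_p$-norm. For a random matrix or vector, $\|v\|_p$ means the $L_p$-norm of $\|v\|$.

Two inequalities are taken from [3]. For $g\in\mathcal A(\Omega)$ and real $p\ge2$, Theorem 2 there gives

$$\|(g-Eg)_+\|_p\le\sqrt{3p}\,\left\|\sqrt{V^+(g)}\right\|_p. \tag{1}$$

For $g\ge0$ and real $r\ge2$, the tensorization of $\phi$-entropy with $\phi(s)=s^{r/(r-1)}$ and inequality (3.9) in [3] give

$$\|g\|_r^r-\|g\|_{r-1}^r\le\sum_lE\left[\left(S_z^lg-g\right)_+\left(S_z^lg^{r-1}-g^{r-1}\right)\right]. \tag{2}$$

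**Lemma 1** *Let $v$ be a bounded measurable map from $\Omega$ to a real Hilbert space, and $m^2=E\|v\|^2$. Suppose that for all $x,z$ and all vectors $u$*

$$\sum_l\left\langle u,S_z^lv(x)-v(x)\right\rangle^2\le\Lambda(x,z)^2\|u\|^2.$$

*Then for $p\ge2$ we have $\|v\|_p\le m+\sqrt{3p}\|\Lambda\|_p$ and*

$$\left\|\,\|v\|^2-m^2\right\|_p\le C\left(\sqrt p\,m\|\Lambda\|_{2p}+p\|\Lambda\|_{2p}^2\right).$$

**Proof.** By convexity $V^+(\|v\|)\le E_z\Lambda^2$, so (1) gives the first claim.

Put $\alpha_l=2|\langle v,S_z^lv-v\rangle|$ and $\alpha=2\|v\|\Lambda$, so that $\sum_l\alpha_l^2\le\alpha^2$. Let $A=\|\alpha\|_p$ and $B=\|\Lambda\|_{2p}^2$. In view of the first claim and Hölder's inequality, it is enough to prove the bound $C(\sqrt pA+pB)$. For the positive part of $\|v\|^2-m^2$ this follows from (1), because $\|v\|^2-\|S_z^lv\|^2\le\alpha_l$.

Now let $g=(m^2-\|v\|^2)_+$. Fix $l$ and let a prime denote the exchange of $x_l$ and $z_l$. The hypothesis implies $\|v'-v\|\le\Lambda$. If $g'>g$, then

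$$g'-g\le\|v\|^2-\|v'\|^2\le\min\left\{\alpha_l,\ \alpha_l'+\Lambda^2\right\}.$$

In particular $g'-g\le2\alpha_l'$ or $g'\le g+2\Lambda^2$. In either case, for $2<r\le p$,

$$(g'-g)\left(g'^{\,r-1}-g^{r-1}\right)\le r(g'-g)^2g'^{\,r-2}\le4r\alpha_l'^{\,2}g'^{\,r-2}+r\alpha_l^2\left(g+2\Lambda^2\right)^{r-2}.$$

The exchange preserves the measure, so (2) and Hölder's inequality give

$$\|g\|_r^r-\|g\|_{r-1}^r\le5rA^2\left(\|g\|_r+2B\right)^{r-2}.$$

Define $m_r=\max\{\|g\|_r,\,pB,\,9\sqrt pA\}$. If $m_r=\|g\|_r>0$, then, since $5e^2<37$ and $37rA^2/m_r^2<1/2$,

$$\left(m_{r-1}/m_r\right)^r\ge1-37rA^2/m_r^2\ge\exp\left(-74rA^2/m_r^2\right).$$

This implies $m_r^2\le m_{r-1}^2+148A^2$. In the remaining cases $m_r=m_{r-1}$. We descend in unit steps from $r=p$ to a value $r\le2$, where $\|g\|_r\le A$ by the Efron–Stein inequality. This gives $\|g\|_p\le pB+C\sqrt pA$. ■

The upper deviation is handled in the spirit of Proposition 6 in [19]. The lower deviation refines the argument for Theorem 4 in [3]: only the quadratic part of an increment is charged the factor $p$.

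## 3 Background on random subsets

For $T\subseteq\{1,\dots,n\}$ write $g_T=\left(\prod_{k\notin T}E_k\right)g$. Let $\mathbb E_s$ be the average over a random set $T$ which contains each index independently with probability $s$, and let $\mathbb E=\int_0^1\mathbb E_s\,ds$. For any set function $\Theta$

$$\frac d{ds}\mathbb E_s\Theta(T)=\sum_k\mathbb E_s\left[\Theta(T\cup k)-\Theta(T\setminus k)\right]. \tag{3}$$

Fix $f\in\mathcal A(\Omega)$. Its gradient is the vector $d(x,y)\in\mathbb R^n$ with entries

$$d_k(x,y)=\left(S_y^k-E_k\right)f(x).$$

The entry $d_k$ depends on $y$ only through $y_k$, does not depend on $x_k$, and satisfies $E_yd_k=0$. We also put

$$D_k(x)=d_k(x,x)=f-E_kf,\qquad a=\mathbb E\,d_T.$$

For fixed $x$ we regard $d$, $d_T$ and $a$ as members of the Hilbert space with inner product $\langle u,v\rangle=E_y\sum_ku_k(y)v_k(y)$.

Integrating (3) with $\Theta(T)=E[f_Tg]$ gives a covariance formula, essentially that of Chatterjee [5]:

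$$E[(f-Ef)g]=\sum_kE\left[a_k\,S_y^kg\right]. \tag{4}$$

The case $g=f$ shows that both of the functions

$$\tau=\langle a,d\rangle\quad\text{and}\quad Q=\mathbb E\|d_T\|^2$$

have the variance of $f$ as their expectation. By Jensen's inequality $\|a\|^2\le Q$.

For a bounded probability density $\rho$ let $\mathrm{Ent}_k\rho=E_k[\rho\ln\rho]-E_k\rho\ln E_k\rho$. With $\Theta(T)=E[\rho_T\ln\rho_T]$, (3) gives

$$\mathbb E\sum_kE\,\mathrm{Ent}_k\rho_{T\cup k}=E[\rho\ln\rho]. \tag{5}$$

We also need

$$E\left[(\rho-E_k\rho)g\right]\le2\left(E\,\mathrm{Ent}_k\rho\right)^{1/2}\left(E\left[\rho\left(g-S_z^kg\right)_+^2\right]\right)^{1/2}. \tag{6}$$

Indeed, by symmetry the left side is at most $E[(\rho-S_z^k\rho)_+(g-S_z^kg)_+]$. Now use $(\rho-\rho')_+\le2\sqrt\rho\,(\sqrt\rho-\sqrt{\rho'})_+$, the Cauchy–Schwarz inequality and the standard bound $\sigma_k^2(\sqrt\rho)\le\mathrm{Ent}_k\rho$.

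## 4 Normal approximation by the interaction matrix

The *interaction matrix* $H(x,y)$ of $f$ is the symmetric $n\times n$ matrix with zero diagonal and entries

$$H_{kl}(x,y)=\left(S_y^k-1\right)\left(S_y^l-1\right)f(x),\qquad k\ne l.$$

Let $h_k=f_{\{k\}}-Ef$ be the terms of the Hájek projection, and define

$$K_q=\|H\|_q+\left\|\max_k|h_k|\right\|_q .$$

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for every $f\in\mathcal A(\Omega)$ with variance $\sigma^2>0$.*

*(i) For all real $t$*

$$\left|\Pr\{f-Ef>\sigma t\}-\bar\Phi(t)\right|\le\frac{CK_8}\sigma .$$

*(ii) If $t\ge0$, $q=8+2t^2$ and $(1+t)K_q\le c\sigma$, then*

$$\left|\ln\frac{\Pr\{f-Ef>\sigma t\}}{\bar\Phi(t)}\right|\le\frac{C(1+t)^3K_q}\sigma .$$

The proof occupies Sections 5 and 6. The same bounds hold for $-f$. For sums we have $H=0$, and biased coins show that the orders of both errors and the range of $t$ cannot be improved.

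The closest earlier result is Chatterjee's second order Poincaré inequality [6]. It also uses an operator norm, but it needs a smooth function of variables which are smooth images of Gaussians, so it excludes discrete laws. It bounds the total variation distance, and its Hessian term carries the additional factor $\|\nabla f\|_4/\sigma$, which is large when the Poincaré inequality is far from tight. Theorem 2 has no such factor.

The bounds for general or discrete variables in [5], [16], [15], [9] either leave a variance like that of $\tau$ to be estimated, or they sum moments of first and second differences entry by entry. Such sums ignore the signs in $H$. For a Rademacher quadratic form with coefficients $\pm1$ they have the same order for constant signs, where the limit is not normal, as for random signs, where $K_q/\sigma$ is of order $n^{-1/2}$.

Stein's method has given relative errors under hypotheses on the analogue of $\tau$ ([7], [4]), and with a logarithmic loss through Wasserstein bounds [10]. For example, take a quadratic form in centered variables bounded by $1$, whose coefficient matrix $A$ has zero diagonal. Then $K_\infty\le C\|A\|$, and (i) is a bound of the kind proved in [12]. Part (ii) removes the logarithm from Theorem 3.4 in [10], and extends its range from $(\sigma/\|A\|)^{1/3}$ to $c\sigma/\|A\|$.

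**Corollary 3** *Let $f$ be as in Theorem 2 and $K=K_\infty$. There are a standard normal variable $Z$ and a copy $\tilde f$ of $f$ such that*

$$\left|\tilde f-Ef-\sigma Z\right|\le CK\left(1+Z^2\right)\quad\text{whenever}\quad(1+|Z|)K\le c\sigma .$$

**Proof.** Assume $Ef=0$ and $\sigma=1$, and take the quantile coupling. For $t\ge0$ with $(1+t)K\le c$, put $s=BK(1+t)^2$. It suffices to show that

$$\Pr\{f>t+s\}<\bar\Phi(t)<\Pr\{f>t-s\}$$

for a large absolute $B$, and the same for $-f$. After reducing $c$ we have $s\le(1+t)/4$. For $t\le1$ the claim follows from (i), as the normal density is bounded below on $[t-s,t+s]$. For $t>1$ it follows from (ii), as $-(\ln\bar\Phi)'\ge t/2$ on that interval. ■

For sums this is the quantile inequality of [14]. Other couplings for nonlinear statistics, under conditions such as bounded differences, are given in [17].

If $|f-E_kf|\le b$ for all $k$, then $K_\infty\le b+J(f)$, where $J$ is the distribution-free interaction functional of [18]. For these functions Theorem 2 therefore supplies a lower bound on the tail as well as an upper bound. Unlike the constants in [18] and [19], the ones here are not explicit.

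## 5 Estimates for the gradient

In this section and the next we assume that $Ef=0$ and $\sigma=1$. We fix $q\ge8$ and a positive number $\kappa\ge8K_q$, and suppose that

$$\varepsilon:=L\kappa\le1,\qquad\text{where } L=\sqrt q .$$

Call a probability density $\rho$ *admissible* if $\rho\le e^q$. Then $\rho_T$ is admissible as well, and Hölder's inequality gives

$$E[\rho|g|]\le e^6\|g\|_{q/6}. \tag{7}$$

Define matrices $M(x,y,z)$ and $M^\circ(x,z)$ with zero diagonals by

$$M_{kl}=\left(S_z^l-1\right)d_k,\qquad M_{kl}^\circ=\left(S_z^l-1\right)D_k\qquad(k\ne l).$$

The first formula also holds for $k=l$. We claim that

$$\|M\|_q\le\kappa\quad\text{and}\quad\|M^\circ\|_q\le\kappa. \tag{8}$$

Let $\hat H$ have zero diagonal and entries $(S_y^k-1)(S_z^l-1)f(x)$. Its $T\times T^c$ block is that of $H(x,w)$, where $w$ equals $y$ on $T$ and $z$ on $T^c$. Averaging these blocks with $\mathbb E_{1/2}$ gives $\hat H/4$, so $\|\hat H\|_q\le4K_q$. Now $M=\hat H-E_y\hat H$ and $M^\circ=-E_y\hat H$, which proves (8).

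**Lemma 4** $\ \|Q-1\|_{q/2}+\|\tau-1\|_{q/2}\le C\varepsilon$.

**Proof.** The vector $(S_z^l-1)d_T$ is the $l$-th column of $M_T$ if $l\in T$, and zero otherwise. So Lemma 1 applies to $d_T$ with $\Lambda^2=E_y\|M_T\|^2$. It also applies to the family $(d_T)_T$, whose squared norm we take to be $Q$, with $\Lambda^2=\mathbb EE_y\|M_T\|^2$. In both cases $\|\Lambda\|_q\le\kappa$. This gives the bound for $Q$, and also

$$\mathbb E\|d_T\|_q\le\mathbb E\|d_T\|_2+\sqrt3\,\varepsilon\le3 .$$

Next, $\tau-Q=\mathbb E\langle d_T,d-d_T\rangle$. Fix $T$ and the coordinates in $T$. As a function of the other coordinates, $g=\langle d_T,d-d_T\rangle$ is centered and

$$V^+(\pm g)\le\|d_T\|^2E_yE_z\|M\|^2 .$$

We apply (1) conditionally and then Hölder's inequality, to get $\|g\|_{q/2}\le C\varepsilon\|d_T\|_q$. Averaging over $T$ completes the proof. ■

We have no bound on the Efron–Stein sum $E|d|_2^2$. The next lemma, a discrete inequality of Gagliardo–Nirenberg type, shows that the higher norms of the gradient are nevertheless as small as for a sum. Define a convex function on $\mathbb R^n$ by

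$$\Psi(v)=\kappa^{-2}|v|_4^4+\kappa^{-4}|v|_6^6 .$$

**Lemma 5** *We have $\left\|\sum_kD_k^4\right\|_2\le C\kappa^2$. There are a decomposition $d=d'+d''$ and a function $U$ of $y$ alone such that, with $\xi=|d''|_2$,*

$$\Psi(d')\le2U,\qquad\|U\|_{q/6}\le C,\qquad\|\xi\|_q\le C\varepsilon .$$

**Proof.** If $N$ is convex and 1-Lipschitz on Euclidean $\mathbb R^n$, the subgradient inequality gives, for fixed $y$,

$$V^+(N(d))\le E_z\|M\|^2. \tag{9}$$

Apply this to $\pm d_k$. Since $E_xd_k=h_k(y)$, inequality (1) gives

$$\left(E_xd_k^6\right)^{1/6}\le\lambda(y):=\max_j|h_j(y)|+C\left(E_xE_z\|M\|^6\right)^{1/6},\qquad\|\lambda\|_q\le C\kappa .$$

For $r\in\{4,6\}$ let $Z_r(y)=\sum_kE_xd_k^r$ and $A_r=EZ_r$. The $k$-th summand depends only on $y_k$ and lies in $[0,\lambda^r]$. Therefore $V^+(\sqrt{Z_r})\le\lambda^r$, with $V^+$ now taken in the variable $y$. By (1)

$$\left\|\sqrt{Z_r}\right\|_p\le\sqrt{A_r}+C\sqrt p\,\kappa^{r/2}\qquad(2\le p\le2q/r). \tag{10}$$

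Let $\nu$ be the $L_8$-norm of $|d|_4$. We use (1) and (9) with $N=|\cdot|_4$, and then (10) with $r=p=4$. This gives

$$\nu^2\le\left(\|Z_4^{1/4}\|_8+C\kappa\right)^2\le C\left(\sqrt{A_4}+\kappa^2\right). \tag{11}$$

For $j\in\{3,4\}$ we have $(s^j-t^j)^2\le j^2(s^{2j-2}+t^{2j-2})(s-t)^2$. By symmetry and Hölder's inequality

$$B_j:=\sum_{k,l}E\sigma_l^2\left(d_k^j\right)\le j^2E\sum_{k,l}d_k^{2j-2}M_{kl}^2\le j^2E\left[|d|_4^{2j-2}\|M\|^2\right]\le16\,\nu^{2j-2}\kappa^2 .$$

Put $w_k=(1-E_k)D_k^j$. The operators $1-E_k$ are commuting orthogonal projections, so $E[w_kw_l]=E[(1-E_l)w_k\cdot(1-E_k)w_l]$. It follows that

$$E\Big(\sum_kw_k\Big)^2\le\sum_{k,l}E\left((1-E_l)w_k\right)^2\le E|d|_{2j}^{2j}+B_j. \tag{12}$$

By the Cauchy–Schwarz and Efron–Stein inequalities, $E_xd_k^6\le\lambda^2E_xd_k^4+\sum_lE_x\sigma_l^2(d_k^3)$. Summing over $k$ gives $A_6\le C\kappa^2\nu^4$. Now take $j=3$. Since $\|f\|_2=1$, (12) and (11) give

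$$A_4=\sum_kED_k^4=E\Big[f\sum_kw_k\Big]\le(A_6+B_3)^{1/2}\le C\kappa\nu^2\le C\kappa\left(\sqrt{A_4}+\kappa^2\right).$$

Hence $A_4\le C\kappa^2$, and then $\nu^2\le C\kappa$ and $A_6\le C\kappa^4$.

With $j=4$ we have $\sum_kD_k^4=E_y|d|_4^4+\sum_kw_k$. By (12) its $L_2$-norm is at most $\nu^4+(\nu^8+B_4)^{1/2}\le C\kappa^2$. This is the first claim.

Finally let $U=E_x\Psi(d)=\kappa^{-2}Z_4+\kappa^{-4}Z_6$. By (10) with $p=q/3$ we have $\|U\|_{q/6}\le C(1+\varepsilon^2)$. Let $d'$ be the Euclidean projection of $d$ onto the convex set $\{\Psi\le2U(y)\}$. For fixed $y$ the distance $\xi$ satisfies (9), and by Markov's inequality it vanishes with probability at least $1/2$. So $(E_x\xi)^2$ is at most the variance of $\xi$ in $x$, which is at most $E_xE_z\|M\|^2$. Now (1) gives $\|\xi\|_q\le C\varepsilon$. ■

At deviations of order $L$ the normal tail changes on the scale $1/L$, and larger differences must be treated separately. Let

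$$\omega(v)=\left(|v|-1/L\right)_+^2,\qquad Y=\sum_k\omega(d_k),\qquad W=\sum_k\omega(D_k).$$

The function $\omega$ is convex, $\sqrt\omega$ is 1-Lipschitz, $\omega'^2=4\omega$ and $\omega(v)\le qv^4$. Therefore $Y\le2q|d'|_4^4+2\xi^2$, and Lemma 5 gives

$$\|Y\|_{q/6}\le C\varepsilon^2,\qquad\|W\|_2\le C\varepsilon^2. \tag{13}$$

The next lemma carries the first of these bounds over to the diagonal $y=x$.

**Lemma 6** *For every admissible $\rho$ and $0\le s\le1$*

$$\Gamma_\rho(s):=\mathbb E_s\sum_kE\left[\rho_{T\cup k}\,\omega(D_k)\right]\le C\varepsilon^2 .$$

**Proof.** The $k$-th term does not depend on whether $k\in T$. So we may restrict the sum to $k\notin T$ and divide by $1-s$, or restrict it to $k\in T$ and divide by $s$.

For $k\notin T$ the $k$-th term equals $E[\rho(w)\,\omega(d_k(x,y))]$, where $w$ equals $x$ on $T$ and $y$ on $T^c$. As $\rho(w)$ is an admissible density of $(x,y)$, (7) and (13) prove the claim for $s\le1/2$.

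Let $\Gamma^*<\infty$ be the supremum of $\Gamma_\rho(1)=E[\rho W]$ over admissible $\rho$. For $s\ge1/2$ the second restriction gives $\Gamma_\rho(s)\le2\Gamma^*$, so it remains to bound $\Gamma^*$. By (3)

$$\Gamma_\rho'(s)=s^{-2}\,\mathbb E_s\sum_{l\in T}E\left[(\rho_T-E_l\rho_T)\,g^{T,l}\right],\qquad g^{T,l}=\sum_{k\in T\setminus l}\omega(D_k).$$

Convexity gives $g^{T,l}-S_z^lg^{T,l}\le-\sum_{k\in T}\omega'(D_k)M_{kl}^\circ$, and therefore

$$\sum_{l\in T}\left(g^{T,l}-S_z^lg^{T,l}\right)_+^2\le4\|M^\circ\|^2W .$$

We apply (6), integrate over $[1/2,1]$, and use the Cauchy–Schwarz inequality and (5). Since $E[\rho\ln\rho]\le q$, the result is

$$\Gamma_\rho(1)-\Gamma_\rho(1/2)\le16L\sup_{\tilde\rho}\left(E\left[\tilde\rho\,\|M^\circ\|^2W\right]\right)^{1/2},$$

where $\tilde\rho$ ranges over admissible densities.

The event $\|M^\circ\|\le e^4\kappa$ contributes at most $e^8\kappa^2\Gamma^*$ to the last expectation. By (8) and (13) its complement contributes at most

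$$e^q\|W\|_2\left((e^4\kappa)^{4-q}\kappa^q\right)^{1/2}=e^{8-q}\kappa^2\|W\|_2\le C\kappa^2\varepsilon^2 .$$

Thus $\Gamma^*\le C\varepsilon^2+C\varepsilon(\Gamma^*+\varepsilon^2)^{1/2}$, which implies $\Gamma^*\le C\varepsilon^2$. ■

## 6 Comparison with the zero-bias tail

Define

$$F(u)=\Pr\{f>u\},\qquad G(u)=E\left[f(f-u)_+\right].$$

The function $G$ decreases from $1$ to $0$, with $-G'(u)=E[f1_{f>u}]$ almost everywhere. It is the tail of the zero-bias transform of Goldstein and Reinert [11], and $F=G$ characterizes the standard normal law. We measure the difference against the weight

$$P_q(u)=E\max\left\{e^{-q},\ \exp\left(-L\left(\min\{u,L\}-f\right)_+\right)\right\}.$$

This weight is nonincreasing in $u$, lies in $[e^{-q},1]$, and satisfies $P_q(v)\le e^{L|u-v|}P_q(u)$.

**Proposition 7** *If $\varepsilon\le c$, then $|F(u)-G(u)|\le C\varepsilon P_q(u)$ for all real $u$.*

**Proof.** Fix $u$ and write $P=P_q(u)$. The integrand in its definition equals $P\rho$ for an admissible density $\rho$, and for $s\ge0$

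$$1_{f\ge u-s/L}\le e^sP\rho. \tag{14}$$

Let $\eta=\theta\kappa$, where $\theta\ge1$ is an absolute constant to be chosen at the end. Until then $C$ does not depend on $\theta$. We take $c\le1/\theta$, so that $\eta\le1/L$.

Put $\chi(v)=\min\{1,(v-u)_+/\eta\}$ and $\psi(v)=\int_{-\infty}^v\chi$. Then $\bar F(u)=E\chi(f)$ and $\bar G(u)=E[f\psi(f)]$ are the averages of $F$ and $G$ over $[u,u+\eta]$.

We apply (4) to $g=\psi(f)$ and expand $\psi(S_y^kf)$ around $f$. In the remainder we rename $x_k$ as $z_k$. Since $E_ya_k=0$, this gives

$$\bar G(u)=E[\tau\chi(f)]+\sum_kE[a_kr_k],$$

$$r_k=\psi(S_y^kf)-\psi(S_z^kf)-\chi(S_z^kf)\left(S_y^kf-S_z^kf\right).$$

By (14), (7) and Lemma 4, the first term differs from $\bar F(u)$ by at most $C\varepsilon P$. Set

$$b_k=|d_k(x,y)|+|d_k(x,z)|+2E_y|d_k| .$$

Then $0\le r_k\le\min\{b_k,b_k^2/\eta\}$. Moreover $r_k=0$ unless the interval between $S_y^kf$ and $S_z^kf$ meets $[u,u+\eta]$.

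*Large differences.* Suppose that $b_k>8/L$ and $r_k\ne0$. Then $1\le P(S_y^k\rho+S_z^k\rho)$. From $|v|\le1/L+\sqrt{\omega(v)}$ we also get

$$|a_k|b_k\le C\left(\omega(a_k)+\omega(d_k(x,y))+\omega(d_k(x,z))+E_y\omega(d_k)\right).$$

We multiply these two inequalities, use $\omega(a_k)\le\mathbb E\,(\omega(d_k))_T$, sum over $k$ and integrate.

The products in which $\rho$ and $\omega$ involve the same substituted variable give $\Gamma_\rho(1)$ or $\int_0^1\Gamma_\rho$. In the other products we can rename the variable substituted in $\rho$ as $x_k$, and they give $E[\rho Y]$ or $\mathbb EE[\rho_TY]$. By Lemma 6, (7) and (13), the large differences contribute at most $C\varepsilon^2P$ to $\sum_kE|a_kr_k|$.

*Small differences.* Suppose that $b_k\le8/L$. None of $a_k$, $b_k$, $r_k$ depends on $x_k$, and the event $|D_k|\le2E_y|d_k|$ has probability at least $1/2$ in $x_k$. At the cost of a factor $2$ we may restrict the $k$-th term to this event. There both $S_y^kf$ and $S_z^kf$ are within $b_k$ of $f$, so $r_k\ne0$ forces

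$$|f-u|\le\eta+b_k\le9/L .$$

In that case the function

$$\zeta=\frac{\eta^2}{\eta^2+(f-u)^2}\,1_{|f-u|\le9/L}$$

is at least $\frac15\min\{1,\eta^2/b_k^2\}$. Hence $r_k\le5(b_k^2/\eta+b_k^3/\eta^2)\zeta$.

Define $b_k'$ and $b_k''$ like $b_k$, with $d'$ and $d''$ from Lemma 5 in place of $d$. Then $b_k\le2b_k'$ or $b_k\le2b_k''$. Using (14) in the second case, we get on our event

$$r_k\le\frac{40}\theta\left(\frac{b_k'^{\,2}}\kappa+\frac{b_k'^{\,3}}{\kappa^2}\right)\zeta+2e^9b_k''P\rho .$$

For every $x$ we have $E_y|a|_2^2\le Q$ and $E_yE_z\Psi(b')\le C\,EU\le C$, and also $E_yE_z|b''|_2^2\le16E_y\xi^2$. By the Cauchy–Schwarz inequality the small differences contribute at most

$$\frac C\theta E\left[\zeta\sqrt Q\right]+CP\,E\left[\rho\sqrt{Q\,E_y\xi^2}\right].$$

Now use $\sqrt Q\le1+|Q-1|$ and $\zeta\le e^9P\rho$, together with (7) and Lemmas 4 and 5. Collecting all terms gives

$$\left|\bar F(u)-\bar G(u)\right|\le C\varepsilon P_q(u)+\frac C\theta E\zeta. \tag{15}$$

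*Removing the smoothing.* We close the estimate recursively, an idea which goes back to Bolthausen [2]. Let

$$\delta=\sup_v\frac{|F(v)-G(v)|}{P_q(v)}<\infty .$$

We have $F\le P_q$ and $E(f-L)_+\le G(L)\le(1+\delta)P_q(L)$. So for $v\le L$

$$|G'(v)|\le LF(v)+E(f-L)_+\le(2L+\delta)P_q(v).$$

The outer inequality also holds for $v>L$, where $E[f1_{f>v}]$ is nonincreasing and $P_q$ is constant. For $|v-u|\le10/L$ it follows that

$$G(v)-G(v+\eta)\le C(\theta\varepsilon+\eta\delta)P_q(u),\qquad F(v)-F(v+\eta)\le C(\theta\varepsilon+\delta)P_q(u). \tag{16}$$

On the event $u+j\eta<f\le u+(j+1)\eta$ we have $\zeta\le C/(1+j^2)$. Summing over the relevant $j$ gives $E\zeta\le C(\theta\varepsilon+\delta)P_q(u)$.

Finally $\bar F(u)\le F(u)\le\bar F(u-\eta)$. We apply (15) at $u$ and at $u-\eta$, and use the first bound in (16) to replace $\bar G$ by $G$. Dividing by $P_q(u)$ and taking the supremum, we find

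$$\delta\le C_0\left(\theta\varepsilon+(\eta+1/\theta)\delta\right)$$

with an absolute $C_0\ge1$. Choose $\theta=4C_0$ and $c=\theta^{-2}$. Then $\eta\le1/\theta$, and $\delta\le2C_0\theta\varepsilon$. ■

**Proof of Theorem 2.** Normalize $f$ as above, and let $\varphi$ be the standard normal density. The function

$$\psi_t(v)=\Phi(\min\{v,t\})\,\bar\Phi(\max\{v,t\})/\varphi(v)$$

solves Stein's equation $\psi_t'(v)=v\psi_t(v)+\bar\Phi(t)-1_{v>t}$. The function $v\psi_t(v)$ increases from $-\bar\Phi(t)$ to $\Phi(t)$ (see Lemma 2.3 in [8]). Its derivative $\gamma_t$ is therefore a probability density, and

$$\psi_t'(v)=\int\gamma_t(u)1_{v>u}\,du-1_{v>t}.$$

Consequently $E\psi_t'(f)=\int\gamma_tF-F(t)$ and $E[f\psi_t(f)]=\int\gamma_tG-G(t)$. Stein's equation becomes

$$\bar\Phi(t)-G(t)=\int\gamma_t(u)\left(F(u)-G(u)\right)du. \tag{17}$$

Part (i) is trivial unless $K_8$ is small. In that case Proposition 7 with $q=8$ gives $|F-G|\le CK_8$, and (17) gives $|G-\bar\Phi|\le CK_8$. This proves (i).

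For (ii) let $q(u)=8+2u^2$ and $\kappa=8K_{q(t)}$. For $0\le u\le t$, Proposition 7 applies with $q(u)$ and this $\kappa$, and $\varepsilon\le3(1+u)\kappa$. Write $P(u)=P_{q(u)}(u)$. For $u>0$ we have

$$-G'(u)=uF(u)+E(f-u)_+,\qquad0\le E(f-u)_+\le G(u)/u. \tag{18}$$

We first show that

$$P(u)\le110\,G(u)\quad\text{and hence}\quad|F(u)-G(u)|\le C(1+u)\kappa G(u)\qquad(0\le u\le t). \tag{19}$$

For small $c$ we have $G(1)\ge1/10$, which settles $u\le1$. If $t>1$, let $u^*$ be the largest number in $[1,t]$ such that $F\le1.1\,G$ on $[1,u^*)$. Take $u\in[1,u^*]$ and $L=\sqrt{q(u)}$. By (18), almost everywhere on $[1,u]$,

$$-G'\le(1.1u+1)G\le0.9LG .$$

Together with $G(1)\ge1/10$ this gives $F(v)\le10e^{0.9L(u-v)}G(u)$ for all $v<u$. It also gives $e^{-q(u)}\le10G(u)$. Therefore

$$P(u)\le e^{-q(u)}+\int_0^\infty e^{-s}F(u-s/L)\,ds\le110\,G(u).$$

If $u^*<t$, then by continuity $P\le220\,G$ near $u^*$. For small $c$, Proposition 7 then gives $F\le1.1\,G$ near $u^*$, contradicting the maximality of $u^*$. This proves (19).

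Put $R=G/\bar\Phi$ and let $0\le s\le t$. The density $\gamma_s$ has mass $\bar\Phi(s)$ on $(-\infty,0]$, and for $0\le u\le s$

$$\gamma_s(u)=\bar\Phi(s)\left(\frac{(1+u^2)\Phi(u)}{\varphi(u)}+u\right)\le C(1+u)\frac{\bar\Phi(s)}{\bar\Phi(u)} .$$

We use (17) at $s$ and split the integral in three. On $(-\infty,0]$ we have $|F-G|\le C\kappa$. On $[0,s]$ we use (19). On $[s,\infty)$, Proposition 7 with $q(s)$ gives $|F-G|\le C(1+s)\kappa P(s)\le C(1+s)\kappa G(s)$. Altogether

$$|R(s)-1|\le C_1(1+s)^3\kappa\,\max\Big\{1,\sup_{[0,s]}R\Big\}.$$

Define $t_0$ by $C_1(1+t_0)^3\kappa=1/4$, so that $t_0\ge1$ for small $c$. For $s\le\min\{t,t_0\}$ the last inequality first gives $R\le4/3$, and then $|\ln R(s)|\le C(1+s)^3\kappa$.

For $t_0\le u\le t$ we use (18), (19) and $u\le\varphi(u)/\bar\Phi(u)\le u+1/u$. These give, almost everywhere,

$$|(\ln R)'(u)|\le Cu^2\kappa+1/u\le Cu^2\kappa .$$

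In all cases $|\ln R(t)|\le C(1+t)^3\kappa$. By (19) also $|\ln(F(t)/G(t))|\le C(1+t)\kappa$, and (ii) follows. ■

## 7 Linear statistics of random matrices

Let $X_{ij}$, $1\le i<j\le N$, be independent with values in $[-1,1]$. Let $A$ be the real symmetric matrix with $A_{ij}=X_{ij}/\sqrt N$ for $i<j$ and with a deterministic diagonal. Consider a real test function

$$g(v)=\int e^{isv}\,d\nu(s),\qquad[g]:=\int\left(1+s^6\right)d|\nu|(s)<\infty,$$

where $\nu$ is a complex measure.

**Theorem 8** *Suppose that either the $X_{ij}$ are identically distributed and the diagonal is constant, or that every $X_{ij}$ has a symmetric law. Then $f=\operatorname{tr}g(A)$ satisfies $K_\infty\le C[g]/N$. If its variance $\sigma^2$ is positive, the Kolmogorov distance of $(f-Ef)/\sigma$ to the standard normal law is at most $C[g]/(N\sigma)$, and for $t\ge0$ with $1+t\le cN\sigma/[g]$*

$$\left|\ln\frac{\Pr\{f-Ef>\sigma t\}}{\bar\Phi(t)}\right|\le\frac{C[g](1+t)^3}{N\sigma}.$$

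This includes random sign matrices and the adjacency matrices of Erdős–Rényi graphs, which [6] does not reach. Bao and He [1] prove Berry–Esseen bounds of order $N^{-1/2+\epsilon}$ or $N^{-1+\epsilon}$, depending on the diagonal. They allow unbounded entries, a random diagonal and $C^5$ test functions.

Under the present hypotheses, for fixed $g$ and with $\sigma$ bounded away from zero, Theorem 8 gives $N^{-1}$ without the $\epsilon$. It also gives relative error tending to zero for $t=o(N^{1/3})$, and the Gaussian exponent for all $t=o(N)$. Concentration inequalities such as those of [13] give only upper bounds in this range, and do not give the exact constant in the exponent.

**Proof.** The variables are indexed by the pairs $k=\{i,j\}$. Substitution in the $k$-th variable adds to $A$ a symmetric matrix $B_k$, supported on the entries $(i,j)$ and $(j,i)$, with $\|B_k\|_{HS}^2\le8/N$. By linearity it is enough to bound $\|H\|$ for $g(v)=e^{isv}$. For all $k,l$ put

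$$\tilde H_{kl}=\operatorname{tr}\left[g(A+B_k+B_l)-g(A+B_k)-g(A+B_l)+g(A)\right].$$

Deleting the diagonal gives $H$, so $\|H\|\le2\|\tilde H\|$.

Expand the exponentials in Dyson series around $A$. Then $\tilde H_{kl}$ is a sum over the words with $\alpha\ge1$ letters $B_k$ and $\beta\ge1$ letters $B_l$. Each word contributes $(is)^{\alpha+\beta}$ times an integral over a simplex of volume $1/(\alpha+\beta)!$. The integrand is the trace of the word with unitary matrices inserted between its letters, and these unitaries do not depend on $k$ or $l$.

Fix a word and a point of the simplex, and group the letters cyclically into maximal runs. The trace takes the form

$$\operatorname{tr}\prod_{m=1}^rR_k^mU_m\tilde R_l^m\tilde U_m=\operatorname{tr}\left[\mathbf R_k\mathbf U\tilde{\mathbf R}_l\tilde{\mathbf U}\right],\qquad\mathbf R_k=\bigotimes_mR_k^m,\quad\tilde{\mathbf R}_l=\bigotimes_m\tilde R_l^m .$$

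Here each $R_k^m$ begins and ends with $B_k$, and each $\tilde R_l^m$ with $B_l$. The matrix $\mathbf U$ is $\bigotimes_mU_m$, and $\tilde{\mathbf U}$ is $\bigotimes_m\tilde U_m$ times a cyclic permutation of the tensor factors. Both are unitary. So at unit vectors $u,v$ the bilinear form of this matrix of traces has modulus at most

$$\Big\|\sum_ku_k\mathbf R_k\Big\|_{HS}\,\Big\|\sum_lv_l\tilde{\mathbf R}_l\Big\|_{HS}.$$

If $\alpha=1$, the $\mathbf R_k=B_k$ are orthogonal, and the first factor is at most $c_1=(8/N)^{1/2}$. If $\alpha\ge2$, then $\|\mathbf R_k\|_{HS}\le(8/N)^{\alpha/2}$, and $\mathbf R_k$ is orthogonal to $\mathbf R_{k'}$ when the pairs $k,k'$ are disjoint. A pair meets at most $2N$ pairs, so the first factor is at most $c_\alpha=\sqrt{2N}(8/N)^{\alpha/2}$. The second factor is bounded in the same way. Summing over words gives

$$\|\tilde H\|\le\Big(\sum_{\alpha\ge1}\frac{|s|^\alpha c_\alpha}{\alpha!}\Big)^2\le\frac8N\left(|s|+2s^2e^{|s|\sqrt{8/N}}\right)^2 .$$

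For $|s|\le\sqrt N$ this is at most $C(1+s^4)/N$. For $|s|>\sqrt N$ the crude bound $|\tilde H_{kl}|\le C|s|/\sqrt N$ gives $\|\tilde H\|\le C|s|N^{3/2}\le Cs^6/N$. Thus $\|H\|\le C[g]/N$ everywhere.

It remains to bound the Hájek projection. The second derivative of $f$ in $X_{ij}$ is at most $C[g]/N$ in modulus, so Taylor's formula gives

$$|h_k|\le4N^{-1/2}\left|E\,g'(A)_{ij}\right|+C[g]/N .$$

In the identically distributed case the matrix $Eg'(A)$ is invariant under permutations and has norm at most $[g]$. Its off-diagonal entries are therefore at most $2[g]/N$ in modulus. In the symmetric case they vanish, because the law of $A$ is invariant under conjugation by diagonal sign matrices. So $K_\infty\le C[g]/N$, and Theorem 2 gives the remaining claims. ■
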